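# A SHORT PROOF OF THE CERTIFIED RELEASE GUARANTEE FOR TABPATE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

TabPATE adapts a tabular foundation model to a private table by publishing synthetic queries with noisy teacher labels. The main theorem of Anonymous (2027) states that this release is differentially private when it is gated by a noisy test of its own privacy cost. The existing proof derives separate guarantees for the test and the labels, then joins them with the generalized propose-test-release theorem. We give a short, self-contained proof that needs neither the separate guarantees nor that theorem. For two neighboring tables, either both rarely pass the test, or a single moment bound covers all the randomness of the mechanism. The inequality of arithmetic and geometric means then finishes the argument. We recover the theorem for all admissible parameters and obtain a stronger guarantee for the same mechanism, in which the conversion to approximate differential privacy is paid once and the failure probabilities combine through a maximum.

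## 1 INTRODUCTION

Private Aggregation of Teacher Ensembles (PATE) labels queries by a noisy vote among teachers that hold disjoint parts of a private dataset (Papernot et al., 2018). Its privacy cost is small when the teachers agree, but that cost is itself sensitive. Anonymous (2027) compute such a cost for the binary GNMax labels of TabPATE and publish the labels only if a noisy upper estimate of the cost is below a public threshold. Their analysis culminates in their Theorem 6, an end-to-end differential privacy (DP) guarantee for this release. This is the theorem we reprove.

The existing proof has several layers. It bounds the Rényi cost of two test statistics, composes them, and converts the result to approximate DP. It converts the cost of the labels separately, in both directions, to obtain data-dependent DP. Finally, it invokes generalized propose-test-release (PTR) (Redberg et al., 2023), which in turn rests on composition for approximate DP.

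This raises a question: *Do the test and the labels need privacy guarantees of their own?* We show that they do not. The divergence between the labels on two neighboring tables is at most the *smaller* of the two costs. If that cost meets the threshold, we bound the test statistics and the labels together as one vector with independent coordinates. Otherwise both tables rarely pass, and the privacy of the test is irrelevant.

This note contributes the following:

1. We prove Theorem 6 of Anonymous (2027) at full strength from the definitions, using two short lemmas and no external privacy theorem (Theorem 2).
2. We show that the same argument gives smaller privacy parameters without changing the mechanism (Theorem 1).

## 2 BACKGROUND AND RELATED WORK

**Differential Privacy (DP).** A table is a finite multiset of records, and $D\sim D'$ means that the tables differ by one added or removed record. A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP (Dwork et al., 2006) if
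$$\Pr[\mathcal M(D)\in E]\le e^{\varepsilon}\Pr[\mathcal M(D')\in E]+\delta$$
for all $D\sim D'$ and all events $E$. Rényi DP (Mironov, 2017) instead bounds the moment $\int P^\alpha Q^{1-\alpha}$ of the two output laws. The constant we obtain when passing from this moment to DP is that of Balle et al. (2020). Deriving it from a pointwise inequality on the likelihood ratio follows Canonne et al. (2020).

**PATE and Smooth Sensitivity.** Papernot et al. (2018) introduce GNMax and publish its data-dependent cost with Gaussian noise scaled to smooth sensitivity (Nissim et al., 2007). Wahdany et al. (2026) present TabPATE with Confident-GNMax aggregation. The binary cost and noise scale below are due to Anonymous (2027). Our Lemma 1 condenses the necessary parts of their Theorem 3, Lemma 3, and Theorem 4. The Gaussian estimate inside our Lemma 2 is the one behind their Theorem 5. We prove these facts in full but do not claim them as new.

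**Propose-Test-Release (PTR).** PTR originates with Dwork & Lei (2009). Redberg et al. (2023) extend it to data-dependent privacy losses and design a test of the present kind for PATE. The closest argument to ours is that of Wang et al. (2022), who analyze classical PTR with a Laplace test. They distinguish whether both neighbors violate the proposed sensitivity bound, and they add Rényi costs when at least one satisfies it. We borrow this case distinction. In their setting, the test has the same law on two violating neighbors. That fails here, and we use only that both neighbors rarely pass. Zhu & Wang (2022) also postpone conversion in a PTR analysis, by means of approximate Rényi DP. We know of no proof of the TabPATE theorem other than the original one.

**Setup and Notation.** The following are public and fixed in advance: queries $q_1,\dots,q_L$, a map $\pi$ from records to $\{1,\dots,K\}$, and parameters
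$$\alpha>1,\qquad 0<\xi\le \frac1{4\alpha},\qquad \sigma,\sigma_s,\sigma_2,s_0>0,\qquad r\ge0,\qquad \beta\in(0,1).$$
Let $\Phi$ be the standard normal distribution function, $z=\Phi^{-1}(1-\beta/2)>0$, and $[x]_+=\max\{x,0\}$. Put
$$\rho=\frac{\alpha}{2\sigma_2^2}+\frac{\alpha e^{2\xi}}{\sigma_s^2}+\frac{\alpha\xi-\frac12\log(1-2\alpha\xi)}{\alpha-1},
\qquad
\gamma(\delta)=\log\Big(1-\frac1\alpha\Big)-\frac{\log\delta+\log\alpha}{\alpha-1}.$$
Unprimed quantities refer to $D$ and primed ones to $D'$.

## 3 THE MECHANISM: BINARY GNMAX WITH A PRIVATE TEST

This section restates the mechanism of Anonymous (2027, Appx. E). Our $f$, $\nu$, and $\rho$ are their $f_\alpha$, $r_\alpha$, and $\rho_\alpha^{\rm test}$.

**Teachers.** Teacher $j$ is a deterministic function of the part $D_j$ of $D$ that $\pi$ maps to $j$. Its vote $a_{ij}$ on $q_i$ is $+1$ for class 1, $-1$ for class 0, and $0$ exactly when $D_j$ is empty. Its *state* on that query is $\tau_{ij}=(\min\{|D_j|,2\},a_{ij})$. The vote gap is $d_i=\sum_j a_{ij}$, which lies in $G=\{-K,\dots,K\}$.

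**Labels.** GNMax adds independent $\mathcal N(0,\sigma^2)$ noise to both class counts of every query and reports the class with the larger noisy count. The difference of the two noises has variance $2\sigma^2$. The labels $\hat y_i$ are therefore independent with laws $B_{d_i}$, where $B_x=\mathrm{Bernoulli}(\Phi(x/(\sqrt2\sigma)))$. Write
$$H(x,x')=\frac1{\alpha-1}\log\sum_{y\in\{0,1\}}B_x(y)^\alpha B_{x'}(y)^{1-\alpha}.$$

The test reads two numbers from the table, a cost and a scale.

**Definition 1 (Cost and scale)** *Assign to each state a set of gap changes: for $a=\pm1$,*
$$\mathcal A(0,0)=\{-1,0,1\},\qquad \mathcal A(1,a)=\{0,-a,-2a\},\qquad \mathcal A(2,a)=\{0,-2a\}.$$
*Let $g_\to(x,\tau)=\max_{t\in\mathcal A(\tau)}H(x,x+t)$ and $g_\leftarrow(x,\tau)=\max_{t\in\mathcal A(\tau)}H(x+t,x)$. The cost is*
$$f=\max_{1\le j\le K}\ \max_{o\in\{\to,\leftarrow\}}\ \sum_{i=1}^L g_o(d_i,\tau_{ij}).\tag{1}$$
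*For states $\tau=(m,a)$ and $\tau'=(m',a')$, call $(\tau,u,\tau')$ a move in either of two cases:*

- *$\tau'=\tau$ and $u\in\{-2,\dots,2\}$;*
- *$u=a'-a$, and either $|m-m'|=1$ or $m=m'=2$.*

*Let $\nu(x)$ be the maximum of $|g_o(x,\tau)-g_o(x+u,\tau')|$ over both directions $o$ and all moves. The scale is $s=\max\{S,s_0\}$, where*
$$S=\max_{k\in\{0,\dots,K\}}e^{-\xi k}\sum_{i=1}^L\ \max_{x\in G,\ |x-d_i|\le 2k}\nu(x).\tag{2}$$

**Definition 2 (Certified release)** *Let $Z_s,Z_2$ be standard normal, independent of each other and of the label noises. Set*
$$V=f+\sigma_s s Z_s,\qquad \mu=\log s+\xi\sigma_2(Z_2+z).$$
*The test passes if $V+\sigma_s z e^{\mu}\le r$. The mechanism $\mathcal M$ then outputs the student context $((q_i,\hat y_i))_{i=1}^L$. If the test fails, it outputs $\perp$.*

## 4 PRIVACY ANALYSIS OF THE CERTIFIED RELEASE

### 4.1 One Moment for the Test and the Labels

We begin with the effect of a single record on the cost, the scale, and the labels.

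**Lemma 1 (Effect of one record)** *If $D\sim D'$, then*
$$\sum_{i=1}^L H(d_i,d_i')\le\min\{f,f'\},\qquad |f-f'|\le s,\qquad |\log(s'/s)|\le\xi .$$

*Proof:* Only one part changes, say $D_{j^\star}$. Hence $u_i:=d_i'-d_i=a'_{ij^\star}-a_{ij^\star}$ and $|u_i|\le2$. A teacher with no record starts to vote. Any other teacher keeps or flips its vote, or abstains after losing its only record. Thus $u_i\in\mathcal A(\tau_{ij^\star})$ and, symmetrically, $-u_i\in\mathcal A(\tau'_{ij^\star})$. So $H(d_i,d_i')$ is at most both $g_\to(d_i,\tau_{ij^\star})$ and $g_\leftarrow(d_i',\tau'_{ij^\star})$. Summing over $i$ gives the first claim.

Every triple $(\tau_{ij},u_i,\tau'_{ij})$ is a move. Each sum in Eq. (1), and hence their maximum, therefore changes by at most $\sum_i\nu(d_i)$. This is the $k=0$ term of Eq. (2), which gives the second claim.

Exchanging the maxima in Eq. (2) and taking the smallest admissible $k$ gives
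$$S=\max_{x\in G^L}\ e^{-\xi\lceil\|x-d\|_\infty/2\rceil}\sum_{i=1}^L\nu(x_i).$$
Replacing $d$ by $d'$ changes each ceiling by at most one. So $S$, and also $\max\{S,s_0\}$, changes by a factor of at most $e^\xi$ in either direction. □

Draw the labels whether or not the test passes, and let $X=(V,\mu,\hat y_1,\dots,\hat y_L)$. The coordinates of $X$ are independent, and the output of $\mathcal M$ is a fixed public function of $X$. Let $P$ and $Q$ be the densities of $X$ under $D$ and $D'$. Both are positive on $\mathbb R^2\times\{0,1\}^L$, and integrals below include the sum over labels. Lemma 1 yields the only moment bound we need.

**Lemma 2 (Joint moment)** *If $D\sim D'$, then*
$$\log\int P^\alpha Q^{1-\alpha}\le(\alpha-1)\big(\rho+\min\{f,f'\}\big).$$

*Proof:* By independence, the left side is a sum over coordinates. The labels contribute $(\alpha-1)\sum_iH(d_i,d_i')\le(\alpha-1)\min\{f,f'\}$.

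For a Gaussian coordinate, an affine substitution turns the two laws into $\mathcal N(0,1)$ and $\mathcal N(c,\lambda^2)$ without changing the integral. Suppose $v:=1+\alpha(\lambda^2-1)>0$. The integrand is $(2\pi)^{-1/2}\lambda^{\alpha-1}e^{-w(x)/2}$, where
$$w(x)=\alpha x^2-\frac{(\alpha-1)(x-c)^2}{\lambda^2}=\frac v{\lambda^2}\Big(x+\frac{(\alpha-1)c}{v}\Big)^2-\frac{\alpha(\alpha-1)c^2}{v}.$$
The coordinate therefore contributes
$$\alpha\log\lambda-\tfrac12\log v+\frac{\alpha(\alpha-1)c^2}{2v}.$$
Lemma 1 bounds the parameters of both Gaussian coordinates.

- For $\mu$, we have $\lambda=v=1$ and $|c|=|\log(s'/s)|/(\xi\sigma_2)\le1/\sigma_2$.
- For $V$, we have $\lambda=s'/s\in[e^{-\xi},e^{\xi}]$ and $|c|=|f'-f|/(\sigma_ss)\le1/\sigma_s$. Since $e^{-2\xi}\ge1-2\xi$, also $v\ge1-2\alpha\xi\ge\frac12$.

Together they contribute at most
$$\frac{\alpha(\alpha-1)}{2\sigma_2^2}+\alpha\xi-\tfrac12\log(1-2\alpha\xi)+\frac{\alpha(\alpha-1)}{\sigma_s^2}\le(\alpha-1)\rho.\qquad\square$$

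### 4.2 From the Moment to the Guarantee

For $x\ge0$ and $\delta>0$, apply the inequality of arithmetic and geometric means (AM–GM) to $\alpha\delta x^\alpha$ and $(\alpha\delta)^{-1/(\alpha-1)}$, with weights $1/\alpha$ and $1-1/\alpha$. The geometric mean is $x$, so
$$x\le \delta x^\alpha+e^{\gamma(\delta)}.\tag{3}$$

We can now bound the privacy loss of the whole release.

**Theorem 1 (Certified release with one conversion)** *For every $\delta\in(0,1)$, the mechanism $\mathcal M$ is*
$$\big([\rho+r+\gamma(\delta)]_+,\ \max\{\delta,\beta/2\}\big)\text{-DP}.$$
*So is any possibly randomized procedure that sees the table only through the output of $\mathcal M$.*

*Proof:* Fix $D\sim D'$, such a procedure (possibly the identity), and an event. Let $\psi(y)\in[0,1]$ be the probability of the event given that $\mathcal M$ outputs $y$. We must compare $p=\mathbb E\,\psi(\mathcal M(D))$ with $p'=\mathbb E\,\psi(\mathcal M(D'))$.

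*Case 1: $\min\{f,f'\}\le r$.* Put $R=\rho+r$. Taking $x=e^{-R}P/Q$ in Eq. (3) and multiplying by $e^RQ$ gives
$$P\le e^{R+\gamma(\delta)}Q+\delta e^{-(\alpha-1)R}P^\alpha Q^{1-\alpha}.$$
Multiply by $\psi$, viewed as a function of $X$, and integrate. Since $\psi\le1$, Lemma 2 gives $p\le e^{R+\gamma(\delta)}p'+\delta$.

*Case 2: $f>r$ and $f'>r$.* Put $b=z\xi\sigma_2>0$. If the test passes on $D$, then $V-f+\sigma_sze^\mu<0$. Dividing by $\sigma_ss$ and using $e^t\ge1+t$ gives
$$0>Z_s+ze^{\xi\sigma_2(Z_2+z)}\ge Z_s+bZ_2+z(1+b).$$
The centered Gaussian $Z_s+bZ_2$ has standard deviation $\sqrt{1+b^2}\le1+b$, so this has probability at most $\Phi(-z)=\beta/2$. The same holds on $D'$. Both output laws thus put mass at least $1-\beta/2$ on $\perp$. Hence $p$ and $p'$ both lie in the interval $(1-\beta/2)\psi(\perp)+[0,\beta/2]$, and $p\le p'+\beta/2$. □

The original statement follows by the standard device of trading $\varepsilon$ for $\delta$.

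**Theorem 2 (Anonymous, 2027, Thm. 6)** *For $\delta_{\rm test},\delta_{\rm lab}\in(0,1)$, let*
$$\varepsilon_{\rm test}=[\rho+\gamma(\delta_{\rm test})]_+,\qquad \varepsilon_{\rm lab}=[r+\gamma(\delta_{\rm lab})]_+ .$$
*Under add/remove adjacency, $\mathcal M$ and all predictions computed from its output alone are*
$$(\varepsilon_{\rm test}+\varepsilon_{\rm lab},\ \delta_{\rm test}+\delta_{\rm lab}+\beta)\text{-DP}.$$

*Proof:* Let $p,p'$ be as above. Since $r\ge0$, Theorem 1 with $\delta=\delta_{\rm test}$ gives $p\le e^{\varepsilon_{\rm test}+r}p'+\delta_{\rm test}+\beta$. Eq. (3) at $x=1$ gives $(1-\delta_{\rm lab})e^r\le e^{\varepsilon_{\rm lab}}$. As $p\le1$,
$$p\le(1-\delta_{\rm lab})p+\delta_{\rm lab}\le e^{\varepsilon_{\rm test}+\varepsilon_{\rm lab}}p'+\delta_{\rm test}+\beta+\delta_{\rm lab}.\qquad\square$$

## 5 COMPARISON WITH THE EARLIER ANALYSIS

**Steps removed.** Table 1 follows each step of the earlier proof. The elementary facts about votes and the Gaussian integral remain. The layer built on top of them is removed: we never establish an approximate DP guarantee for the test or for the labels, so there is nothing to compose and no PTR theorem to apply.

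Table 1: **The intermediate privacy guarantees are unnecessary.** Statement numbers in the middle column refer to Anonymous (2027).

| Step | Earlier proof | This proof |
|---|---|---|
| Effect of one record | Theorem 3, Lemma 3, Theorem 4 | Lemma 1 |
| Local sensitivity at distant tables | Definition 4, Theorem 4 | Not needed |
| Gaussian moments | Theorem 5, with the cited Gaussian divergence, Gaussian mechanism, and Rényi composition | One completed square (Lemma 2) |
| Approximate DP of the test | Cited conversion theorem | Not needed |
| Data-dependent DP of the labels | Cited conversion theorem, in both directions | Not needed |
| False pass | Union bound, giving $\beta$ | One Gaussian tail, giving $\beta/2$ |
| Final guarantee | Cited generalized PTR theorem, which uses approximate DP composition | Two cases and AM–GM |

**Privacy parameters.** The shorter route also loses less. Take $\alpha=32$ and $\delta_{\rm test}=\delta_{\rm lab}=\beta=10^{-5}/3$. Theorem 2 certifies $\varepsilon\approx\rho+r+0.527$ at a total $\delta$ of $10^{-5}$. For the same mechanism and the same total $\delta$, Theorem 1 certifies $\varepsilon\approx\rho+r+0.228$.

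**Scope.** Like the original theorem, both results concern a fixed public query sequence. Any private preprocessing, query generation, or hyperparameter selection must be accounted for separately.

## 6 CONCLUSIONS

We proved the certified release guarantee for TabPATE by comparing two neighboring tables directly. If either cost meets the threshold, one joint moment and AM–GM bound the privacy loss. If neither does, both outputs equal $\perp$ with probability at least $1-\beta/2$. This argument replaces the generalized PTR analysis, covers the full parameter range, and gives the unchanged mechanism a stronger guarantee.

## AI USE STATEMENT

This note, including its proofs, was written by an AI system. The proofs have not been checked by a proof assistant.
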